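# Model Selection of Noisy Second-Order Particle Dynamics from One or Two Tagged Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many members of a swarm must be tracked in order to learn how all of them interact. We consider $N$ agents in $\mathbb R^d$, $d\ge2$, following a second-order model with Brownian forcing, a three-parameter non-collective force, and unknown radial energy and alignment kernels of finite range. The tagged agents are observed exactly in continuous time, and the others are never seen. We prove that the law of the path of *one* agent, on an arbitrarily short interval, determines both kernels and, unless both vanish, the number $N$. This holds for all $C^3$ kernels, with unknown force parameters and an unknown initial law having an exponential moment. We then take $M$ independent recordings of the stationary state, with $N$ fixed, dissipative dynamics, and kernels in a Hölder ball of order $s>5$. With one tagged agent, no estimator converges uniformly at a polynomial rate. With *two*, the Hellinger distance between the observed laws is equivalent to the distance between the laws of the entire swarm. Two agents therefore attain the minimax rate $M^{-s/(2s+1)}$ of complete observation. We also obtain consistent selection of the interaction type and contraction rates for Gaussian process posteriors.

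## 1. Introduction

Flocks, schools and swarms are often modeled by Newton's law with pairwise forces, and different forces can produce similar collective patterns. Feng, Kulick and Tang [1] proposed to let trajectory data choose among them. They place an energy kernel and an alignment kernel in one equation, estimate both with Gaussian processes (GPs), and discard a kernel whose estimate vanishes. Their theory assumes that every agent is observed. Yet in their experiments on real schools of 50 and 124 fish, they first train the model on only two fish. This raises the question of what so few agents can reveal about the rest.

We study their model with the Gaussian residual acting as a random force. For $i=1,\dots,N$,

$$
dx_i=v_i\,dt,\qquad dv_i=b_i(Y)\,dt+dB_i,\qquad b_i(Y)=F_\alpha(y_i)+\sum_{j\ne i}\mathbf k_\phi(y_i,y_j), \tag{1.1}
$$

where the $B_i$ are independent Brownian motions in $\mathbb R^d$ and

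$$
\mathbf k_\phi(y_i,y_j)=\frac1N\Big[\phi^E(r_{ij})\,z_{ij}+\phi^A(r_{ij})\,u_{ij}\Big].
$$

The non-collective force consists of confinement, friction and a saturating self-propulsion:

$$
F_\alpha(x,v)=-\alpha_1x-\alpha_2v+\alpha_3\nabla G(v),\qquad G(v)=\sqrt{1+|v|^2}. \tag{1.2}
$$

The mass is absorbed into the coefficients. The noise level can be read from the quadratic variation of any one velocity, so we normalize it to one. Throughout, $d\ge2$ and $N\ge2$. Table 1 collects the notation.

**Table 1.** Notation for second-order systems.

| Variable | Definition |
|---|---|
| $y_i=(x_i,v_i)$ | position and velocity of agent $i$ |
| $Y=(X,V)\in\mathbb R^{2dN}$ | state of the whole system |
| $z_{ij},\ u_{ij},\ r_{ij}$ | $x_j-x_i,\ \ v_j-v_i,\ \ \lvert x_j-x_i\rvert$ |
| $\phi=(\phi^E,\phi^A)$ | energy and alignment kernels |
| $\theta=(\alpha,\phi)$ | full parameter; the drift $b=b^\theta$ is linear in $\theta$ |
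| $\pi_\theta$ | stationary density |
| $P_\theta^{(n)}$ | stationary law of the paths of agents $1,\dots,n$ on $[0,T]$ |

### 1.1. Model selection from tagged agents

We observe $n$ agents on $[0,T]$ in each of $M$ independent trials. The goals are to decide which of $\phi^E,\phi^A$ are present, to estimate them, and to count the unseen agents.

Fitting (1.1) to the tagged agents alone is a misspecified problem. For $n=2$ and an exchangeable law, the regression function is

$$
\mathbb E[b_1\mid y_1,y_2]=F_\alpha(y_1)+\mathbf k_\phi(y_1,y_2)+(N-2)\,\mathbb E[\mathbf k_\phi(y_1,y_3)\mid y_1,y_2].
$$

The last term depends nonlinearly on $\phi$, through a stationary law that in general has no closed form. For $n=1$, not even one pairwise distance is observed.

### 1.2. Main contributions

For identifiability, we assume $C^3$ kernels of finite range and an initial law with an exponential moment.

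- The law of one agent's path determines $\phi^E$ and $\phi^A$, and it determines $N$ when $\phi\ne0$ (Theorem 3.1). Neither $\alpha$ nor the initial law needs to be known. No stationarity, genericity, weak coupling or large-$N$ limit is used.

For estimation, we assume stationary data, a fixed $N$, and the dissipative Hölder class of order $s>5$ in Assumption 3.2.

- Two agents retain a fixed fraction of the Hellinger distance between any two models (Theorem 3.3), so they attain the minimax rate of complete observation (Corollary 3.5).
- One agent permits consistent estimation and model selection, but no uniform polynomial rate (Theorem 3.4 and Corollary 3.5). The threshold for the optimal rate is therefore exactly two agents.
- For true kernels well inside the class, a Matérn GP posterior based on two agents contracts with an exponent arbitrarily close to the optimal one (Corollary 3.6).

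### 1.3. Relevant works

Learning theory under complete observation was developed in [2, 3, 4]. Wang, Seroussi and Lu [5] proved the sharp minimax rate in a static regression model. Convergence theory for GP estimators with several kernels appears in [6], and model selection with environmental forces in [7].

The closest results on partial observation are the following. Pavliotis and Zanoni [8] learn a kernel from one particle of a one-dimensional first-order system, with known confinement, in the joint limit of long time and large $N$. Their method uses the stationary mean-field equation, which does not contain $N$ and, as they show, cannot separate confinement from interaction. Sharrock, Kantas and Pavliotis [9] estimate a finite-dimensional parameter from three particles. Parametric models with unobserved species are treated in [10]. Tyloo, Delabays and Jacquod [11] recover direct links between observed nodes of a network from correlations of time derivatives. For equilibrium fluids, Henderson's theorem [12] says that the pair correlation determines the pair potential.

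To our knowledge, neither nonparametric identifiability from one agent at finite $N$ nor the threshold at two agents has appeared in this literature.

Several of our tools are classical. Lemma 2.1 is Cameron–Martin integration by parts, and its use to generate new observables resembles the estimation algebra of nonlinear filtering [13]. Deriving stability from injectivity and compactness is standard in inverse problems, see [14], as is proving instability by oscillating perturbations [15]. We differentiate the stationary law as in linear response theory [16].

### 1.4. Notation and preliminaries

Kernels are even functions on $\mathbb R$. If such a function is $C^k$, then $z\mapsto\phi(|z|)$ is $C^k$ on $\mathbb R^d$, with a corresponding bound on its norm. This follows by subtracting its even Taylor polynomial at zero.

For a $d\times d$ matrix $A$, let $A^\circ=A-d^{-1}(\operatorname{tr}A)\mathrm{Id}$. We write $A:A'$ for the Frobenius product and set $u\odot a=(u\otimes a+a\otimes u)^\circ$. For $z\ne0$ we write $r=|z|$ and $e=z/r$.

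Let $Y^*=\sup_t|Y_t|$ over the time interval under consideration. The drift has linear growth, so $Y^*\le C(1+|Y_0|+\sup_t|B_t|)$ on bounded intervals. A path functional is *polynomially bounded* if it is $O((1+Y^*)^C)$.

The Hellinger distance is defined by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It satisfies $H^2\le\mathrm{KL}$ and, by Cauchy–Schwarz,

$$
|\mathbb E_PZ-\mathbb E_{P'}Z|\le H(P,P')\,\big(2\mathbb E_PZ^2+2\mathbb E_{P'}Z^2\big)^{1/2}. \tag{1.3}
$$

## 2. Methodology

In this section the kernels are $C^3$ with compact support, and $Y_0$ has moments of all orders.

### 2.1. The likelihood of a path

The drift is a gradient in the velocities. Namely, $b=\nabla_V\Psi$ with

$$
\Psi=\sum_i\Big[-\alpha_1x_i\cdot v_i-\frac{\alpha_2}2|v_i|^2+\alpha_3G(v_i)\Big]-\frac1N\sum_{i<j}\Big[\phi^E(r_{ij})\,z_{ij}\cdot u_{ij}+\frac12\phi^A(r_{ij})|u_{ij}|^2\Big].
$$

Let $\mathbb W_Y$ be the *free law*, that is, the law of (1.1) with $b=0$ started at $Y$. By Girsanov's theorem and Itô's formula, the solution of (1.1) has density

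$$
\mathcal E=\exp\Big(\int_0^Tb\cdot dV-\frac12\int_0^T|b|^2dt\Big)=\exp\big(\Psi(Y_T)-\Psi(Y_0)-\mathcal Q\big) \tag{2.1}
$$

with respect to the free law. Here

$$
\mathcal Q=\int_0^TQ(Y_t)\,dt,\qquad Q=V\cdot\nabla_X\Psi+\tfrac12|b|^2+\tfrac12\Delta_V\Psi .
$$

### 2.2. Statistics on short windows

Fix $\xi\in C_c^\infty(0,1)$ with $\int(\xi')^2=1$. For a window $(t,t+\ell)\subset(0,T)$, put $\xi_\ell=\ell^{1/2}\xi((\cdot-t)/\ell)$. For each coordinate $k=1,\dots,dN$, define

$$
W^k=\int\xi_\ell''\,dV^k=\int\xi_\ell^{(4)}X^k .
$$

The block $W_i\in\mathbb R^d$ of these variables is computed from the positions of agent $i$ alone. Let $\partial_k$ denote the derivative of a path functional along the shift $(X^k,V^k)\mapsto(X^k+\varepsilon\xi_\ell,V^k+\varepsilon\xi_\ell')$.

**Lemma 2.1.** *Suppose that $Z$ is twice continuously differentiable along these shifts, and that $Z$ and these derivatives are polynomially bounded. Then*

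$$
\mathbb E\big[(W^kW^l-\delta_{kl}\|\xi_\ell''\|_2^2)\,Z\big]=\mathbb E\big[(\partial_k-\partial_k\mathcal Q)(\partial_l-\partial_l\mathcal Q)Z\big]. \tag{2.2}
$$

*As $\ell\to0$, we have $\partial_k\mathcal Q\to0$ and $\partial_k\partial_l\mathcal Q\to\partial_{V^k}\partial_{V^l}Q(Y_t)$, with polynomial bounds uniform in $\ell$. In particular, if $Z$ does not depend on the path in the window, then*

$$
\lim_{\ell\to0}\mathbb E\big[-(W_i\otimes W_j)^\circ Z\big]=\mathbb E\big[(\nabla_{v_i}\nabla_{v_j}Q)^\circ(Y_t)\,Z\big]. \tag{2.3}
$$

*Proof.* Under the free law, the $W^k$ are independent centered Gaussians of variance $\|\xi_\ell''\|_2^2$. They are independent of the path that remains after the components along the shifts are removed. In these coordinates $\partial_k=\|\xi_\ell''\|_2^2\,\partial/\partial W^k$.

Apply Gaussian integration by parts twice to $\mathcal EZ$. The shifts fix the endpoints, so $\partial_k\mathcal E=-\mathcal E\,\partial_k\mathcal Q$. All terms are integrable because $Y^*$ has all moments under (1.1). This gives (2.2).

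The limits follow because $(\xi_\ell')^2$ is an approximate identity at $t$, while $\xi_\ell$, $\xi_\ell'$, $\xi_\ell\xi_\ell'$ and $\xi_\ell^2$ tend to zero in $L^1$. ∎

### 2.3. What the statistics measure

Let $\mathcal L=V\cdot\nabla_X+b\cdot\nabla_V+\frac12\Delta_V$ be the generator and $J=\nabla_V^2\Psi$. Differentiating $Q$ twice gives

$$
\nabla_V^2Q=\nabla_Xb+(\nabla_Xb)^\top+J^2+\mathcal LJ .
$$

The blocks of $J$ are $J_{ij}=N^{-1}\phi^A(r_{ij})\mathrm{Id}$ for $i\ne j$, and $J_{ii}=\alpha_3\nabla^2G(v_i)-(\alpha_2+w_i)\mathrm{Id}$, where $w_i=N^{-1}\sum_{j\ne i}\phi^A(r_{ij})$. Define

$$
\mathsf a(z)=\frac1N(\phi^A)'(r)\,e,\qquad \mathsf q(z)=\frac2N\,r(\phi^E)'(r)\,(e\otimes e)^\circ,\qquad \mathsf T_\phi(y_i,y_j)=\mathsf q(z_{ij})+u_{ij}\odot\mathsf a(z_{ij}).
$$

Both $\mathsf a$ and $\mathsf q$ are $C^2$ on $\mathbb R^d$, since they are built from first derivatives of $\phi^A(|z|)$ and $\phi^E(|z|)z$. Taking traceless parts removes all multiples of the identity and leaves

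$$
\mathsf S:=(\nabla_{v_1}^2Q)^\circ=-\sum_{j\ge2}\mathsf T_\phi(y_1,y_j)+\mathsf R, \tag{2.4}
$$

$$
\mathsf K_\theta:=(\nabla_{v_1}\nabla_{v_2}Q)^\circ=\mathsf T_\phi(y_1,y_2)+\frac{\alpha_3}N\phi^A(r_{12})\big(\nabla^2G(v_1)+\nabla^2G(v_2)\big)^\circ . \tag{2.5}
$$

With the derivatives of $G$ evaluated at $v_1$, the remainder is

$$
\mathsf R=\alpha_3\Big[\alpha_3(\nabla^2G)^2-2(\alpha_2+w_1)\nabla^2G+\big(b_1\cdot\nabla+\tfrac12\Delta\big)\nabla^2G\Big]^\circ .
$$

The function $\mathsf S$ has at most linear growth and is real analytic in $v_1$. Since $\nabla^kG=O(|v|^{1-k})$, we have $\mathsf R\to0$ as $|v_1|\to\infty$ with the other variables fixed.

Thus $\mathsf S$, which is accessible through agent 1 alone, depends on the directions of its unseen neighbors. In contrast, $\mathsf K_\theta$ does not depend on the unseen agents at all.

## 3. Theoretical analysis

### 3.1. Identifiability from one agent

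**Theorem 3.1.** *Let $d\ge2$ and $T>0$. Consider two systems (1.1) with parameters $(N,\alpha,\phi)$ and $(\tilde N,\tilde\alpha,\tilde\phi)$, where $N,\tilde N\ge2$ and $\alpha,\tilde\alpha\in\mathbb R^3$. Suppose that the kernels are even, $C^3$ and compactly supported, and that each initial law satisfies $\mathbb Ee^{c|Y_0|}<\infty$ for some $c>0$.*

*If the paths $x_1$ and $\tilde x_1$ have the same law on $[0,T]$, then $\phi^E=\tilde\phi^E$ and $\phi^A=\tilde\phi^A$. If moreover $\phi\ne0$, then $N=\tilde N$.*

The proof is in Appendix A. By (2.3), the law of $x_1$ determines the joint law of $x_1$ and $\mathsf S(Y)$. Quadratic variations of this larger process detect when only one neighbor contributes to $\mathsf S$. They also locate that neighbor by parallax, and the kernels can then be read off at a known distance.

### 3.2. Well-posedness with two agents, ill-posedness with one

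**Assumption 3.2.** Fix $s>5$, $R,L>0$ and $0<\underline\alpha<\overline\alpha$. The set $\Theta$ consists of all $\theta=(\alpha,\phi^E,\phi^A)$ such that:

- $\alpha\in[\underline\alpha,\overline\alpha]^2\times[0,\overline\alpha]$;
- both kernels are even, supported in $[-R,R]$, and have Hölder norm $\|\cdot\|_{C^s}\le L$;
- $\phi^A\ge-\underline\alpha/2$.

For integer $s$, the Hölder condition means that the derivative of order $s-1$ is Lipschitz. The set $\Theta$ is convex and compact in the $C^5$ topology. Each $\theta\in\Theta$ has a unique stationary law by Lemma B.1. We use the norms

$$
\|\phi\|^2=\int_0^R\big(r^2|\phi^E|^2+|\phi^A|^2\big)r^{d-1}dr,\qquad \|\theta\|^2=|\alpha|^2+\|\phi\|^2 .
$$

By (B.2), the first is equivalent to the norm of $L^2(\tilde\rho_r^E)\times L^2(\tilde\rho_r^A)$ in [1], computed for the stationary law. From now on, constants may depend on $d,N,T$ and $\Theta$.

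**Theorem 3.3.** *Under Assumption 3.2, there are $c,C>0$ such that, for all $\theta,\theta'\in\Theta$,*

$$
c\,\|\theta-\theta'\|\ \le\ H\big(P_\theta^{(2)},P_{\theta'}^{(2)}\big)\ \le\ H\big(P_\theta^{(N)},P_{\theta'}^{(N)}\big)\ \le\ C\,\|\theta-\theta'\| .
$$

The first inequality plays the role of the coercivity condition of [1] for this nonlinear, partially observed problem. The proof is in Appendix C. With one agent, every Hölder version of the inequality fails.

**Theorem 3.4.** *Under Assumption 3.2, let $K\ge2$ be an integer. There is $c_K>0$ such that, for every sufficiently small $\varepsilon>0$, some $\theta_+,\theta_-\in\Theta$ satisfy*

$$
\|\phi_+-\phi_-\|\ge c_K\varepsilon,\qquad \mathrm{TV}\big(P_{\theta_+}^{(1)},P_{\theta_-}^{(1)}\big)\le\varepsilon^{K-1}.
$$

*The two parameters differ only in their energy kernels.*

The proof is in Appendix D.

### 3.3. Convergence rates and model selection

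For estimators based on $M$ independent samples from $P_\theta^{(n)}$, define the minimax risk

$$
\mathcal R_n(M)=\inf_{\hat\phi}\sup_{\theta\in\Theta}\mathbb E_\theta\|\hat\phi-\phi\|^2 .
$$

**Corollary 3.5.** *Under Assumption 3.2, the following hold as $M\to\infty$.*

1. *For every $2\le n\le N$, we have $\mathcal R_n(M)\asymp M^{-2s/(2s+1)}$.*
2. *We have $\mathcal R_1(M)\to0$, but $M^\kappa\mathcal R_1(M)\to\infty$ for every $\kappa>0$.*
3. *Suppose that only an upper bound on $N$ is known. There is a rule based on one tagged agent which, for each true model and with probability tending to one, decides correctly which kernels vanish and returns $N$ if $\phi\ne0$.*

We next consider two independent GP priors, as in [1]. Let $\omega$ be a Matérn process of smoothness $\nu>s$. Let $\chi$ be a smooth even cutoff supported in $[-R,R]$ and equal to one on $[-R',R']$. Draw each kernel independently as $\chi(r)(\omega(r)+\omega(-r))/2$, draw $\alpha$ uniformly, and condition on $\theta\in\Theta$. The posterior uses the likelihood of $P_\theta^{(2)}$, in which the unseen agents are integrated out.

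**Corollary 3.6.** *Let $N$ be known. Suppose that the true parameter $\theta_0\in\Theta$ has $\phi_0^A\ge0$, and that its kernels are supported in $(-R',R')$ with $C^s$ norms at most $c_sL$, where $c_s>0$ depends only on $s$. Then the posterior probability of*

$$
\big\{\|\theta-\theta_0\|>M^{-s/(2\nu+1)}\log M\big\}
$$

*tends to zero in probability.*

Both corollaries are proved in Appendix E.

## 4. Final remarks and future work

In the setting above, one agent identifies the interaction law, and two are necessary and sufficient to learn it at the optimal rate. This supports the use of two agents in [1], provided that the other agents are integrated out of the likelihood.

The results rely on noise in the dynamics and on exact continuous paths. They do not cover deterministic dynamics with measurement noise, kernels of infinite range, or the Rayleigh friction in the examples of [1]. The lower constant in Theorem 3.3 comes from compactness, so we do not determine its dependence on $N$. We also make no claim that the estimators are efficiently computable. Explicit constants and scalable algorithms are natural next problems.

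## Appendix A. Proof of identifiability (Theorem 3.1)

Tildes refer to the second system. We abbreviate $z_{1j},u_{1j},r_{1j}$ to $z_j,u_j,r_j$. Sums run over the unseen agents $j\ge2$ of the relevant system.

**Step 1: enlarging the observation.** Choose distinct times in $(0,T)$. Form a product with one factor at each time, each factor being a coordinate of $y_1(t)$ or an entry of $\mathsf S(Y_t)$. Replace each entry of $\mathsf S$ by the corresponding entry of $-(W_1\otimes W_1)^\circ$, computed on a short window starting at that time. The windows are chosen disjoint from each other and from the other times.

The new product is a functional of $x_1$, so it has the same expectation in both systems. Shrink the windows one after another and apply (2.3). This shows that the original products have equal expectations. By continuity, the times may also coincide.

Hence $(y_1,\mathsf S(Y))$ and $(\tilde y_1,\tilde{\mathsf S}(\tilde Y))$ have the same joint moments. They have exponential moments, because $\mathsf S$ grows at most linearly, so they have the same law. By the gluing lemma, we can realize both systems on one probability space with

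$$
y_1(t)=\tilde y_1(t),\qquad \mathsf S(Y_t)=\tilde{\mathsf S}(\tilde Y_t)\qquad(0\le t\le T).
$$

We use the following principle. Let $f,\tilde f$ be vector-valued, $C^1$ in positions and $C^2$ in velocities. Suppose that, on some event, $f(Y_t)=\tilde f(\tilde Y_t)$ throughout a time interval. Then, almost surely on that event and throughout that interval,

$$
\nabla_{v_1}f=\nabla_{v_1}\tilde f,\qquad \sum_j\nabla_{v_j}f\,(\nabla_{v_j}f)^\top=\sum_j\nabla_{v_j}\tilde f\,(\nabla_{v_j}\tilde f)^\top. \tag{A.1}
$$

To see this, compare the covariations of the two processes with $v_1$ and with themselves. These are limits in probability of sums of products of increments. Each can therefore be computed in its own system, and no common filtration is needed.

**Step 2: removing the non-collective force.** Applying (A.1) repeatedly, all $v_1$-derivatives of $\mathsf S$ and $\tilde{\mathsf S}$ agree along the paths. By analyticity, the two functions still agree when $v_1(t)$ is replaced by any $v\in\mathbb R^d$.

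By (2.4), each is an affine function of $v$ plus a term that vanishes at infinity. The affine parts must coincide, and therefore

$$
\sum_j\big[\mathsf q(z_j)+u_j\odot\mathsf a(z_j)\big]=\sum_j\big[\tilde{\mathsf q}(\tilde z_j)+\tilde u_j\odot\tilde{\mathsf a}(\tilde z_j)\big]\qquad(0\le t\le T). \tag{A.2}
$$

**Step 3: isolating a neighbor.** Let $R$ bound the supports of all kernels and put $I=[T/2,T]$. Let $\Omega_0$ be the event that agents $3,\dots,N$ of the first system stay at distance greater than $R$ from agent 1 during $I$. If $N=2$, it is the whole space.

By (2.1), the law of each system is equivalent to a free law. So for $t\in I$, both $X_t$ and $\tilde X_t$ have densities and full support. Also, $\Omega_0\cap\{z_2(t)\in O\}$ has positive probability for every nonempty open $O\subset\mathbb R^d$.

**Lemma A.1.** *Let $D$ be a continuous, odd, matrix-valued function on $\mathbb R^d$ whose restriction to each sphere about the origin is polynomial. For almost every tuple $(z_j)$, the identity $\sum_{j\ne k}D(z_j)D(z_k)^\top=0$ implies*

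$$
D(r_je)D(r_ke)^\top+D(r_ke)D(r_je)^\top=0\qquad\text{for all }j\ne k,\ |e|=1 .
$$

*Proof.* Fix the radii. The sum is a real analytic function of the directions $(e_j)$ on a product of spheres, which is connected because $d\ge2$. It vanishes either on a null set or identically. In the second case, take the part that is odd in both $e_j$ and $e_k$, and set $e_j=e_k=e$. Fubini's theorem finishes the proof. ∎

**Step 4: the alignment kernel.** The linear map $u\mapsto u\odot a$ has squared Hilbert–Schmidt norm $(2d+2-4/d)|a|^2$, and the constant is positive. Applying (A.1) to (A.2) thus gives

$$
\sum_j\mathsf a(z_j)=\sum_j\tilde{\mathsf a}(\tilde z_j),\qquad \sum_j|\mathsf a(z_j)|^2=\sum_j|\tilde{\mathsf a}(\tilde z_j)|^2 . \tag{A.3}
$$

Differentiate the first identity in time and apply (A.1) again. We obtain $\sum_j\nabla\mathsf a(z_j)=\sum_j\nabla\tilde{\mathsf a}(\tilde z_j)$.

Fix $t\in I$ and work on $\Omega_0$. The left sides contain only $j=2$, so (A.3) gives $\sum_{j\ne k}\tilde{\mathsf a}(\tilde z_j)\cdot\tilde{\mathsf a}(\tilde z_k)=0$. By Lemma A.1 with $D=\tilde{\mathsf a}^\top$, almost surely at most one $\tilde{\mathsf a}(\tilde z_j)$ is nonzero. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Hence, almost surely, one of the following holds:

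- $\mathsf a(z_2)=0$ and every $\tilde{\mathsf a}(\tilde z_j)=0$;
- exactly one $\tilde{\mathsf a}(\tilde z_j)$ is nonzero, and for this $j$ we have $\mathsf a(z_2)=\tilde{\mathsf a}(\tilde z_j)$ and $\nabla\mathsf a(z_2)=\nabla\tilde{\mathsf a}(\tilde z_j)$.

Write $\mathsf a(z)=\lambda(r)z$. Where $\mathsf a(z)\ne0$, the gradient $\nabla\mathsf a(z)$ acts on $\mathsf a(z)^\perp$ as multiplication by $\lambda(r)$. So the value and gradient determine $\lambda(r)$, and then $z$, without knowledge of the function $\lambda$. In the second case, therefore, $\tilde z_j=z_2$.

By Step 3 and continuity, $\mathsf a=\tilde{\mathsf a}$ on $\{\mathsf a\ne0\}$. Exchanging the two systems gives $\mathsf a=\tilde{\mathsf a}$ everywhere.

**Step 5: the energy kernel.** By Fubini's theorem, almost surely on $\Omega_0$ the alternative above holds for almost every $t\in I$. The derivatives of two $C^1$ paths agree almost everywhere on the set where the paths agree. So $\tilde u_j=u_2$ at almost every time when $\tilde z_j=z_2$.

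The alignment terms in (A.2) therefore cancel for almost every $t\in I$. By continuity, almost surely on $\Omega_0$,

$$
\mathsf q(z_2)=\sum_j\tilde{\mathsf q}(\tilde z_j)\qquad(t\in I).
$$

Differentiate in time and apply (A.1). Regarding $\nabla\mathsf q$ as a linear map from $\mathbb R^d$ to matrices, we get

$$
\nabla\mathsf q(z_2)=\sum_j\nabla\tilde{\mathsf q}(\tilde z_j),\qquad \sum_{j\ne k}\nabla\tilde{\mathsf q}(\tilde z_j)\,\nabla\tilde{\mathsf q}(\tilde z_k)^\top=0 .
$$

Put $m=2(\phi^E)'/N$, so that $\mathsf q=rm(r)(e\otimes e)^\circ$. For $\eta\perp e$,

$$
\nabla\mathsf q(z)\,e=(rm)'(e\otimes e)^\circ,\qquad \nabla\mathsf q(z)\,\eta=m(r)\,\eta\odot e . \tag{A.4}
$$

The two right sides are orthogonal, and $\nabla\mathsf q(z)^\top(\eta\odot e)=2m(r)\eta$. Apply Lemma A.1 to $D=\nabla\tilde{\mathsf q}$ and evaluate the resulting quadratic form on $\eta\odot e$. For fixed $t$, this gives $\tilde m(\tilde r_j)\tilde m(\tilde r_k)=0$ for all $j\ne k$, almost surely on $\Omega_0$. As in Step 4, if $\mathsf q(z_2)\ne0$, then a single $j$ has the same value and the same gradient.

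These again determine the position. By (A.4), $\mathbb Re$ is exactly the set of vectors that $\nabla\mathsf q(z)$ maps to multiples of $\mathsf q(z)$. Once this line is known, the value gives $rm$ and the transverse derivative gives $me$. Then $z=(rm)(me)/|me|^2$.

Thus $\tilde z_j=z_2$, and we conclude as before that $\mathsf q=\tilde{\mathsf q}$. Since the kernels have compact support, $\phi/N=\tilde\phi/\tilde N$.

**Step 6: counting the agents.** Suppose that $\mathsf a\not\equiv0$. By full support, the norms of the two sides of the first identity in (A.3) have essential suprema $(N-1)\max|\mathsf a|$ and $(\tilde N-1)\max|\mathsf a|$. Hence $N=\tilde N$.

If $\mathsf a\equiv0$ and $\mathsf q\not\equiv0$, the same argument applies to (A.2). If both vanish, then $\phi=\tilde\phi=0$. In every case $\phi=\tilde\phi$. ∎

## Appendix B. Estimates for the stationary law

Let $\mathcal P_t^\theta$ be the transition semigroup and $\mathcal P_t^{\theta*}$ its action on measures and densities. Put $L_k^2=L^2((1+|Y|)^kdY)$.

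For a perturbation $\delta=(\beta,\varphi^E,\varphi^A)$ with kernels supported in $[-R,R]$, let $\|\delta\|_p$ be the sum of $|\beta|$ and the $L^p(\mathbb R^d)$ norms of $|z|\varphi^E(|z|)$ and $\varphi^A(|z|)$. Then $\|\delta\|_2\asymp\|\delta\|$. Integrating in the variables $z_{ij}$ gives, for large $k$,

$$
\int\big(|b^\delta|+|\operatorname{div}_Vb^\delta|\big)^p(1+|Y|)^{-k}\,dY\le C\|\delta\|_p^p . \tag{B.1}
$$

The same bound holds for each individual pair term.

**Lemma B.1.** *For every $a>0$ there are $a',c,t_0>0$ such that the following hold uniformly over $\Theta$.*

1. *If $\int f=0$, then $\int e^{a'|Y|^2}|\mathcal P_t^*f|\le Ce^{-ct}\int e^{a|Y|^2}|f|$ for all $t\ge0$.*
2. *For $0<t\le t_0$, the function $\mathcal P_t^*f$ is $C^3$, and $|\nabla^j\mathcal P_t^*f(Y)|\le C_te^{-a'|Y|^2}\int e^{a|\cdot|^2}|f|$ for $j\le3$.*
3. *For $t\le T+1$, we have $\mathcal P_t^*e^{-a|\cdot|^2}\le Ce^{-a'|\cdot|^2}$, and $\|\mathcal P_t^*f\|_{L_k^2}\le C_k\|f\|_{L_k^2}$ for $k\ge0$.*

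*There is a unique stationary law. It is exchangeable and has a $C^3$ density satisfying*

$$
\pi_\theta(Y)\ge e^{-C(1+|Y|^3)},\qquad |\nabla^j\pi_\theta(Y)|\le Ce^{-c|Y|^2}\quad(j\le3). \tag{B.2}
$$

*Proof.* Under the free law, the bridge from $Y$ to $Y'$ in time $t$ has the form $\mathsf m(Y,Y')+\zeta$. Here $\mathsf m$ is linear, and $\zeta$ is a centered Gaussian path whose law does not depend on the endpoints. If $\gamma_t$ is the free transition density, then (2.1) gives the transition density

$$
p_t(Y,Y')=\gamma_t(Y,Y')\,\mathbb E\,\mathcal E\big(\mathsf m(Y,Y')+\zeta\big). \tag{B.3}
$$

Restricting to $\sup|\zeta|\le1$ and using $|Q|\le C(1+|Y|)^3$, we obtain

$$
p_1(Y,Y')\ge e^{-C(1+|Y|+|Y'|)^3}. \tag{B.4}
$$

*Part 1.* We have $b=-\alpha_1X-\Gamma(X)V+O(1)$, where $\Gamma$ is symmetric and bounded. Since $\sum_{i<j}|u_{ij}|^2\le N|V|^2$, Assumption 3.2 gives $\Gamma\ge\underline\alpha/2$. For small $\epsilon>0$, the function

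$$
\mathcal H=\tfrac{\alpha_1}2|X|^2+\tfrac12|V|^2+\epsilon X\cdot V
$$

is comparable to $|Y|^2$ and satisfies $\mathcal L\mathcal H\le C-c|Y|^2$. Consequently $\mathcal V=e^{\lambda\mathcal H}$ satisfies $\mathcal L\mathcal V\le C_\lambda-\mathcal V$ for all small $\lambda>0$.

Harris' theorem [17] states that such a drift condition, together with a minorization on each sublevel set of $\mathcal V$, gives a unique invariant law with $\int\mathcal V\,d\pi\le C$. It also gives exponential decay of $\int\mathcal V|\mathcal P_t^*f|$ relative to $\int\mathcal V|f|$ when $\int f=0$. The constants depend only on those in the hypotheses. The minorization is (B.4), so part 1 follows. Uniqueness implies exchangeability.

*Part 2.* The kernels are $C^5$, so we may differentiate the integrand in (B.3) four times in $Y'$. This only introduces polynomially bounded factors. For $p>2dN$ and $j\le4$, Jensen's inequality yields

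$$
\int\big|e^{a'|Y'|^2}\nabla_{Y'}^jp_t(Y,Y')\big|^pdY'\le C_t\,\mathbb W_Y\big[e^{pa'|Y_t|^2}\mathcal E^p(1+Y^*)^C\big].
$$

By Cauchy–Schwarz and the exponential supermartingale inequality, for $q\ge1$ and small $t$,

$$
\mathbb W_Y[\mathcal E^q]\le\Big(\mathbb W_Y\exp\Big(2q^2\int_0^t|b|^2\Big)\Big)^{1/2}\le Ce^{C_qt|Y|^2}.
$$

So the preceding integral is at most $C_te^{pa|Y|^2}$ if $a'$ and $t$ are small. These bounds also justify the differentiation in the weak sense. Morrey's inequality on unit balls gives part 2, after decreasing $a'$. Applying part 2 and (B.4) to $\pi_\theta=\mathcal P_t^*\pi_\theta$ proves (B.2).

*Part 3.* For each noise path, the solution map $\Phi_t$ is a diffeomorphism. Its Jacobian determinant is $\exp\int_0^t\operatorname{div}_Vb$, which is bounded above and below. Moreover $|\Phi_t^{\pm1}(Y)|\le C(1+|Y|+\sup|B|)$. Both estimates follow from

$$
\mathcal P_t^*f=\mathbb E\big[(f\circ\Phi_t^{-1})\det\nabla\Phi_t^{-1}\big],
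$$

using the Gaussian tails of $\sup|B|$ and, for the second estimate, Minkowski's inequality. ∎

Reversing the Brownian increments turns the last formula into the Feynman–Kac formula for $\mathcal L^*$. Itô's formula then gives $\mathcal P_t^*g-g=\int_0^t\mathcal P_\tau^*\mathcal L^*g\,d\tau$ for any $g$ obeying the upper bounds in (B.2).

Let $\theta'=\theta+\delta$. Since $\mathcal L_\theta^*\pi_\theta=0$, we obtain

$$
\mathcal P_t^{\theta'*}\pi_\theta-\pi_\theta=\int_0^t\mathcal P_\tau^{\theta'*}f_\delta\,d\tau,\qquad f_\delta=-\operatorname{div}_V(b^\delta\pi_\theta). \tag{B.5}
$$

This finite-time identity also holds for arbitrary smooth $\delta$. If $\theta'\in\Theta$, we may let $t\to\infty$, and the left side becomes $\pi_{\theta'}-\pi_\theta$. By (B.1) and (B.2), for some $a>0$,

$$
\int f_\delta=0,\qquad \int e^{a|Y|^2}|f_\delta|\le C\|\delta\|_1,\qquad \|f_\delta\|_{L_k^2}\le C_k\|\delta\| . \tag{B.6}
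$$

## Appendix C. Proof of well-posedness (Theorem 3.3)

The middle inequality is data processing. We use repeatedly that the path law from a fixed initial state is continuous in $\theta$ in total variation, by Girsanov's theorem.

### C.1. The upper bound

By (B.5) and Lemma B.1(1), the map $\theta\mapsto\pi_\theta$ is Lipschitz and differentiable in $L^1$ along segments of $\Theta$. Its derivative in direction $\delta$ is

$$
\dot\pi=\pi_\theta\sum_{k\ge0}A_k\delta,\qquad A_k\delta=\pi_\theta^{-1}\int_k^{k+1}\mathcal P_t^{\theta*}f_\delta\,dt .
$$

Lemma B.1(1) and (B.6) give $\|A_k\delta\|_{L^1(\pi_\theta)}\le Ce^{-ck}\|\delta\|_1$.

For smooth $\delta$, differentiate $\mathcal P_1^{(\theta+\varepsilon\delta)*}\pi_\theta$ at $\varepsilon=0$, once by (B.5) and once by Girsanov's formula. Comparing the results and using the Markov property gives

$$
(A_k\delta)(Y_{k+1})=\mathbb E_\theta\Big[\int_0^1b^\delta\cdot dB\ \Big|\ Y_{k+1}\Big].
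$$

The Burkholder–Davis–Gundy inequality and (B.1) now give $\|A_k\delta\|_{L^4(\pi_\theta)}\le C\|\delta\|_4$, and this extends by density. By Riesz–Thorin interpolation,

$$
\|A_k\delta\|_{L^2(\pi_\theta)}\le Ce^{-ck/3}\|\delta\| .
$$

Thus $\int\dot\pi^2/\pi_\theta\le C\|\delta\|^2$. Integrating $\dot\pi/(2\sqrt\pi)$ along the segment from $\theta$ to $\theta'$ shows that $H(\pi_\theta,\pi_{\theta'})\le C\|\theta-\theta'\|$.

If both systems start from $\pi_\theta$, the relative entropy of their path laws is $\frac T2\int|b^{\theta'-\theta}|^2\pi_\theta\le C\|\theta-\theta'\|^2$. The triangle inequality completes the upper bound.

### C.2. The lower bound

Suppose that the bound fails. Then there are $\theta_n\ne\theta_n'$ in $\Theta$ such that, with $\varepsilon_n=\|\theta_n'-\theta_n\|$,

$$
H\big(P_{\theta_n}^{(2)},P_{\theta_n'}^{(2)}\big)=o(\varepsilon_n).
$$

Write $\mathbb E_n,\mathbb E_n'$ for the stationary expectations. By (1.3), any functionals $Z_n$ of agents 1 and 2 with bounded second moments under both laws satisfy

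$$
\varepsilon_n^{-1}(\mathbb E_n'Z_n-\mathbb E_nZ_n)\to0 . \tag{C.1}
$$

Pass to a subsequence along which $\theta_n\to\theta$ and $\theta_n'\to\theta'$ in $C^5$, and

$$
\delta_n=\frac{\theta_n'-\theta_n}{\varepsilon_n}=(\beta_n,\varphi_n)\rightharpoonup\delta=(\beta,\varphi)
$$

weakly for the norm $\|\cdot\|$. We will show both that $\delta\ne0$ and that $\delta=0$.

**Step 1: $\varphi=0$ implies $\beta=0$, and $\theta=\theta'$.** Write $\theta_n=(\alpha^{(n)},\phi_n)$ and take

$$
Z_n=\int_0^TF_{\beta_n}(y_1)\cdot\Big(dv_1-\big[F_{\alpha^{(n)}}(y_1)+(N-1)\mathbf k_{\phi_n}(y_1,y_2)\big]dt\Big).
$$

By exchangeability, $\mathbb E_nZ_n=0$ and

$$
\mathbb E_n'Z_n=\varepsilon_nT\,\mathbb E_n'\big[|F_{\beta_n}(y_1)|^2+(N-1)F_{\beta_n}(y_1)\cdot\mathbf k_{\varphi_n}(y_1,y_2)\big].
$$

The densities $\pi_{\theta_n'}$ converge in $L^1$ under a common Gaussian bound. So if $\varphi=0$, then (C.1) gives $\int|F_\beta(y_1)|^2\pi_{\theta'}=0$, and hence $\beta=0$.

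By the upper bound, $P_\theta^{(2)}=P_{\theta'}^{(2)}$. Theorem 3.1 shows that $\theta$ and $\theta'$ have the same kernels. If $\theta\ne\theta'$, then $\delta$ would be a unit vector with $\varphi=0$, which we have just excluded. Thus $\theta=\theta'$.

**Step 2: compactness of the stationary response.** Put

$$
\rho_n=\frac{\pi_{\theta_n'}-\pi_{\theta_n}}{\varepsilon_n},\qquad f_n=-\operatorname{div}_V(b^{\delta_n}\pi_{\theta_n}).
$$

By (B.5), for every $\tau>0$,

$$
\rho_n=\int_0^\infty\mathcal P_t^{\theta_n'*}f_n\,dt=\int_0^\tau\mathcal P_t^{\theta_n'*}f_n\,dt+\mathcal P_\tau^{\theta_n'*}\rho_n .
$$

The first expression bounds $\int e^{a|Y|^2}|\rho_n|$ for some $a>0$. In the second, the integral is $O(\tau)$ in $L_k^2$ by Lemma B.1(3). For small fixed $\tau$, the last term is precompact in $L_k^2$ by Lemma B.1(2). Hence, along a further subsequence, $\rho_n\to\rho$ in every $L_k^2$.

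If $\delta=0$, then $\rho=0$. Indeed, $f_n$ is then bounded in $L_k^2$ and tends to zero in distributions, so it tends to zero weakly. For bounded $g$, we have $\mathcal P_t^{\theta_n'}g\to\mathcal P_t^\theta g$ boundedly and pointwise. Therefore

$$
\int g\rho_n=\int_0^\infty\Big(\int f_n\,\mathcal P_t^{\theta_n'}g\Big)dt\to0,
$$

with domination supplied by Lemma B.1(1).

**Step 3: $\delta\ne0$.** Suppose that $\delta=0$. Then $\beta_n\to0$, $\|\varphi_n\|\to1$ and $\rho_n\to0$. Take $Z_n=\int_0^T\mathbf k_{\varphi_n}(y_1,y_2)\cdot dv_1$, whose second moments are bounded by (B.1). We have

$$
\frac{\mathbb E_n'Z_n-\mathbb E_nZ_n}{T\varepsilon_n}=\int\mathbf k_{\varphi_n}(y_1,y_2)\cdot b_1^{\theta_n'}\rho_n+\int\mathbf k_{\varphi_n}(y_1,y_2)\cdot\Big[F_{\beta_n}(y_1)+\sum_{j\ge2}\mathbf k_{\varphi_n}(y_1,y_j)\Big]\pi_{\theta_n}.
$$

The terms containing $\rho_n$ or $\beta_n$ tend to zero.

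For $j\ge3$, integrate out all variables except $(z_{12},z_{1j})$. The result is a bilinear form in the functions $\varphi_n^E(|z|)z$ and $\varphi_n^A(|z|)$, with an integral kernel that converges in $L^2(\mathbb R^{2d})$. These functions converge weakly to zero in $L^2(\mathbb R^d)$, so the term tends to zero.

The remaining term is $\int|\mathbf k_{\varphi_n}(y_1,y_2)|^2\pi_{\theta_n}$. Restrict it to a product of balls in the variables $z_{12}$, $u_{12}$ and the other coordinates, and bound $\pi_{\theta_n}$ below by a constant. The cross term is odd in $u_{12}$ and integrates to zero. So this term is at least $c\|\varphi_n\|^2$, which contradicts (C.1).

**Step 4: the linearized observed law vanishes.** For a perturbation $\eta$, put

$$
\Sigma(\eta)=\int_0^Tb^\eta\cdot(dV-b^\theta dt).
$$

By (B.1), $\mathbb E_\theta\Sigma(\eta)^2\le C\|\eta\|^2$.

Let $P_{n,\lambda}$ be the path law with parameter $\theta_n+\lambda\varepsilon_n\delta_n$ and initial density $\pi_{\theta_n}$. Define $\Sigma_{n,\lambda}$ like $\Sigma(\delta_n)$, with this parameter in place of $\theta$. For a bounded functional $Z$ of agents 1 and 2, differentiating Girsanov's formula gives

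$$
\frac{\mathbb E_n'Z-\mathbb E_nZ}{\varepsilon_n}=\int\rho_n(Y)\,\mathbb E_{\theta_n'}[Z\mid Y_0=Y]\,dY+\int_0^1\mathbb E_{n,\lambda}[Z\Sigma_{n,\lambda}]\,d\lambda .
$$

By Lemma B.1(3), the time marginals of $P_{n,\lambda}$ have a common Gaussian upper bound. Hence, uniformly in $\lambda$,

$$
\mathbb E_{n,\lambda}\Sigma(\delta_n)^2\le C,\qquad \mathbb E_{n,\lambda}|\Sigma_{n,\lambda}-\Sigma(\delta_n)|\to0,\qquad H(P_{n,\lambda},P_\theta^{(N)})\to0 .
$$

By (1.3), the integral over $\lambda$ equals $\mathbb E_\theta[Z\Sigma(\delta_n)]+o(1)$. Weak convergence and (C.1) now yield

$$
\int\rho(Y)\,\mathbb E_\theta[Z\mid Y_0=Y]\,dY+\mathbb E_\theta[Z\Sigma(\delta)]=0 . \tag{C.2}
$$

By truncation, (C.2) also holds for polynomially bounded $Z$.

**Step 5: $\delta=0$.** Let $g(y_1,y_2)$ be a compactly supported $C^3$ function with values in traceless symmetric matrices. Use the window $(0,\ell)$ and set

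$$
Z_\ell=-g:\big(W_1\otimes W_2+\mathsf K_\theta\big),
$$

with $g$ and $\mathsf K_\theta$ evaluated at time zero. By (2.5), this is a functional of agents 1 and 2.

By Lemma 2.1, $\mathbb E_\theta[Z_\ell\mid Y_0=Y]\to0$, with a bound polynomial in $Y$. Define $\Lambda_\ell(\eta)=\mathbb E_\theta[Z_\ell\Sigma(\eta)]$. Then (C.2) gives

$$
\Lambda_\ell(\delta)\to0 . \tag{C.3}
$$

We first compute the limit of $\Lambda_\ell(\eta)$ for smooth $\eta$. Let $\Psi^\eta$ be the function $\Psi$ with parameter $\eta$. By Itô's formula,

$$
\Sigma(\eta)=\Psi^\eta(Y_T)-\Psi^\eta(Y_0)-\dot{\mathcal Q},\qquad \dot{\mathcal Q}=\int_0^T\mathcal L_\theta\Psi^\eta(Y_t)\,dt,
$$

and $\mathcal L_\theta\Psi^\eta$ is the derivative of $Q$ in direction $\eta$. Let $k$ and $l$ range over the coordinates of agents 1 and 2, respectively. Then (2.2) gives

$$
\begin{aligned}
\Lambda_\ell(\eta)={}&\sum_{k,l}\mathbb E_\theta\Big[g_{kl}\big(\partial_k\partial_l\dot{\mathcal Q}-\partial_k\mathcal Q\,\partial_l\dot{\mathcal Q}-\partial_l\mathcal Q\,\partial_k\dot{\mathcal Q}\big)\Big]\\
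&+\sum_{k,l}\mathbb E_\theta\Big[g_{kl}\big(\partial_k\partial_l\mathcal Q-\partial_k\mathcal Q\,\partial_l\mathcal Q-(\mathsf K_\theta)_{kl}\big)\Sigma(\eta)\Big].
\end{aligned} \tag{C.4}
$$

The limits in Lemma 2.1 apply equally to $\dot{\mathcal Q}$. Consequently

$$
\Lambda_\ell(\eta)\to\int g:\dot{\mathsf K}_\eta\;\pi_\theta, \tag{C.5}
$$

where $\dot{\mathsf K}_\eta$ is the derivative of $\mathsf K_\theta$ in direction $\eta$.

The kernels in $\delta$ are only square integrable. To apply (C.5) to $\delta$, we prove

$$
|\Lambda_\ell(\eta)|\le C_g\|\eta\|\qquad\text{uniformly for small }\ell . \tag{C.6}
$$

For the second line of (C.4), this is Cauchy–Schwarz. It is also immediate for terms involving the finite-dimensional part of $\eta$. Each remaining term is a time integral, against a measure of uniformly bounded mass, of an expression

$$
\mathbb E_\theta\big[U\,(\partial^\gamma h)(z_{ij}(t))\big],\qquad|\gamma|\le3 .
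$$

Here $h$ is a component of $\eta^E(|z|)z$ or $\eta^A(|z|)$. The factor $U$ depends on the state at no more than three times and contains at most two derivatives of $\phi$. Its position derivatives of order up to three are therefore polynomially bounded.

Write the path law as $\pi_\theta(Y_0)\,\mathcal E\,d\mathbb W_{Y_0}dY_0$. Under the free law, changing $x_j(0)$ translates the entire path $x_j$ and changes nothing else. Integrating by parts in $x_j(0)$ thus moves $\partial^\gamma$ from $h$ onto $U\pi_\theta(Y_0)\mathcal E$. By (B.2), the result is bounded by

$$
C\int e^{-c|Y|^2}\,\mathbb E_\theta\big[(1+Y^*)^C|h(z_{ij}(t))|\ \big|\ Y_0=Y\big]\,dY .
$$

Cauchy–Schwarz and Lemma B.1(3) bound this by $C\|h\|_{L^2(\mathbb R^d)}$. This proves (C.6).

By density, (C.5) holds for $\eta=\delta$, with $\dot{\mathsf K}_\delta$ understood as a distribution. The marginal density of $(y_1,y_2)$ is positive and $C^3$, so its products with the functions $g$ include all smooth test functions. Therefore (C.3) gives

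$$
\mathsf T_\varphi(y_1,y_2)+\frac1N\big(\beta_3\phi^A+\alpha_3\varphi^A\big)(r_{12})\big(\nabla^2G(v_1)+\nabla^2G(v_2)\big)^\circ=0 .
$$

This is an identity of distributions in $z_{12}$ that depends smoothly on the velocities. Its odd part under $(v_1,v_2)\mapsto(-v_1,-v_2)$ gives $(\varphi^A)'=0$ on $(0,\infty)$. Its value at $v_1=v_2=0$ gives $(\varphi^E)'=0$ there.

Both functions vanish beyond $R$, so $\varphi=0$. Step 1 gives $\delta=0$, contradicting Step 3. ∎

## Appendix D. Proof of ill-posedness (Theorem 3.4)

Constants in this appendix may depend on $K$. We write $O(h^\infty)$ for a quantity that is $O(h^p)$ for every $p$.

**Step 1: the two models.** Fix $\alpha$ with $\alpha_3=0$ and take $\phi^A=0$. Put $r_0=R/2$, and choose a nonzero smooth function $\chi$ supported in $|r-r_0|\le r_0/(4K)$. Define

$$
\phi_\pm^E(r)=\pm\varepsilon\,\chi(|r|)\cos(r/h),\qquad\varepsilon=h^{s+1}.
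$$

For small $h$, both parameters lie in $\Theta$ and $\|\phi_+-\phi_-\|\ge c\varepsilon$.

Let $\tau=\log^2(1/h)$, and let $P_0$ be the stationary law on $[0,\tau]$ of the system without interaction. Under $P_0$ the agents are independent Gaussian processes, and $\mathbb E_0(Y^*)^p\le C_p\tau$.

Start both interacting systems from the stationary density of $P_0$, and write their interaction forces as $\pm\varepsilon f(X)$. Then $|f|\le C$, and their path densities are

$$
D_\pm=\exp\big(\pm\varepsilon U-\tfrac12\varepsilon^2\langle U\rangle\big),\qquad U=\int_0^\tau f\cdot dB,\qquad\langle U\rangle=\int_0^\tau|f|^2dt .
$$

**Step 2: expansion into oscillatory integrals.** Apply Taylor's formula in $\varepsilon$ with $h$ fixed. The $K$-th derivative of the density is the density times a polynomial in the corresponding martingale and its bracket, so its $L^1$ norm is $O(\tau^{K/2})$. Hence

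$$
D_+-D_-=\sum_{\substack{m\text{ odd}\\ m+2n<K}}c_{mn}\,\varepsilon^{m+2n}U^m\langle U\rangle^n+O_{L^1}\big(\varepsilon^K\tau^{K/2}\big). \tag{D.1}
$$

With $F_\alpha$ applied to each agent, integration by parts in time gives

$$
U=\big[f\cdot V\big]_0^\tau-\int_0^\tau\big(V\cdot(\nabla f)V+f\cdot F_\alpha\big)dt .
$$

Expand the sines and cosines into exponentials. Each $U^m\langle U\rangle^n$ in (D.1) becomes a finite sum of time integrals, of total mass at most $C(\tau/h)^K$, of terms

$$
A\,e^{\mathrm i\Phi/h},\qquad\Phi=\sum_{l=1}^k\sigma_l\,r_{i_lj_l}(t_l),\qquad\sigma_l=\pm1 .
$$

Here $k=m+2n<K$ is **odd**. The amplitude $A$ is a smooth function of $Y_{t_1},\dots,Y_{t_k}$ whose derivatives are polynomially bounded uniformly in $h$. It vanishes unless all $k$ distances lie in the support of $\chi$.

We claim that, uniformly in the times,

$$
\mathbb E_0\Big|\mathbb E_0\big[Ae^{\mathrm i\Phi/h}\mid y_1(\cdot)\big]\Big|=O(h^\infty). \tag{D.2}
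$$

**Step 3: the phase is not stationary.** The unseen states at the times $t_l$ are a linear image, with bounded operator norm, of a standard Gaussian vector $\zeta$ of dimension at most $2dNK$. This vector is independent of $y_1$.

A $C^2$ shift $(\xi_j)_{j\ge2}$ of the unseen position paths has Cameron–Martin norm at most $C\sqrt\tau\,\|\xi\|_{C^2}$. Its effect at the times $t_l$ is therefore produced by a shift of $\zeta$ of at most that length.

We choose an approximate dilation about agent 1. Set $\xi_1=0$. For $j\ge2$, extend $x_j-x_1$ by constants outside $[0,\tau]$, and let $\xi_j$ be its mollification at time scale $r_0/(16K(1+Y^*))$. Then

$$
|\xi_j-\xi_i-z_{ij}|\le\frac{r_0}{4K},\qquad\|\xi\|_{C^2}\le C(1+Y^*)^2 .
$$

Where $A\ne0$, the derivative of each of the $k$ distances along this shift is within $r_0/(2K)$ of $r_0$. Since $k$ is odd, $|\sum_l\sigma_l|\ge1$. So the derivative of $\Phi$ has modulus at least $r_0/2$, and

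$$
|\nabla_\zeta\Phi|\ge c\,\tau^{-1/2}(1+Y^*)^{-2}\qquad\text{on }\{A\ne0\}.
$$

In particular, the event $\{A\ne0,\ |\nabla_\zeta\Phi|\le2h^{1/4}\}$ has probability $O(h^\infty)$.

At a cost of $O(h^\infty)$ in $L^1$, we may thus multiply $A$ by a smooth cutoff in $h^{-1/4}|\nabla_\zeta\Phi|$ that vanishes on $[0,1]$ and equals one on $[2,\infty)$. Gaussian integration by parts in $\zeta$ replaces an amplitude $A_1$ by

$$
\mathrm ih\,(\operatorname{div}_\zeta-\zeta\cdot)\Big(A_1\frac{\nabla_\zeta\Phi}{|\nabla_\zeta\Phi|^2}\Big).
$$

All derivatives of $\Phi$ are bounded on the support of $A$. Each factor $\nabla\Phi/|\nabla\Phi|^2$ and each derivative costs at most $Ch^{-1/4}$. After $p$ integrations by parts, the amplitude is therefore at most $C_ph^{p/2}$ times a polynomial in $|\zeta|$ and the $|y_1(t_l)|$. This proves (D.2).

**Step 4: passing to the stationary laws.** By (D.1) and (D.2), the two laws of agent 1 on $[0,\tau]$ are within $C\varepsilon^K\tau^{K/2}$ in total variation. By Lemma B.1(1), their restrictions to $[\tau-T,\tau]$ are within $Ce^{-c\tau}=O(h^\infty)$ of $P_{\theta_\pm}^{(1)}$. For small $h$, the total is at most $\varepsilon^{K-1}$. ∎

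## Appendix E. Proofs of the statistical consequences

A Hölder ball of order $s$ on an interval has uniform metric entropy $O(\epsilon^{-1/s})$. By the upper bound in Theorem 3.3, each family $\{P_\theta^{(n)}:\theta\in\Theta\}$ has Hellinger entropy $O(\epsilon^{-1/s})$.

We use two standard results for $M$ independent observations from a family whose Hellinger entropy at scale $\epsilon_M$ is at most $M\epsilon_M^2$, where $M\epsilon_M^2\to\infty$.

- **Le Cam–Birgé estimation** [18]. There is an estimator $\hat P$ in the family with $\sup_P\mathbb E\,H^2(\hat P,P)\le C\epsilon_M^2$.
- **Posterior contraction** [20, Chapter 8]. If the prior gives mass at least $e^{-M\epsilon_M^2}$ to $\{P:\mathrm{KL}(P_0\|P)\le\epsilon_M^2\}$, then the posterior mass of $\{H(P,P_0)>K_M\epsilon_M\}$ tends to zero in probability for every $K_M\to\infty$.

**Proof of Corollary 3.5.** *Part 1.* Take $\epsilon_M=CM^{-s/(2s+1)}$. The first result above and the lower bound in Theorem 3.3 give the upper bound on the risk.

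For the converse, place $m$ disjoint bumps of width comparable to $1/m$ and height $cm^{-s}$ in $(R/2,R)$. Let $\phi^E$ be the even extension of the sum of any subset of them. Changing one bump changes the kernel by a squared distance comparable to $m^{-2s-1}$. By Theorem 3.3, it changes the fully observed law by a squared Hellinger distance of at most $Cm^{-2s-1}$. With $m\asymp M^{1/(2s+1)}$, Assouad's lemma [19] gives $\mathcal R_N(M)\ge cm^{-2s}$. Finally, $\mathcal R_n\ge\mathcal R_N$.

*Parts 2 and 3.* Apply Theorem 3.4 with $\varepsilon^{K-1}=1/(2M)$. The two product laws are within $1/2$ in total variation, so $\mathcal R_1(M)\ge c_K'M^{-2/(K-1)}$ for large $M$. Since $K$ is arbitrary, no polynomial rate is possible.

Now let $N$ range over $2,\dots,N_{\max}$. The set of pairs $(N,\theta)$ is compact, and the one-agent law depends continuously on the pair. By Theorem 3.1, $\phi/N$ is a function of that law. By compactness, this function is uniformly continuous in Hellinger distance. The Le Cam–Birgé estimator therefore satisfies

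$$
\sup_{N,\theta}\mathbb E\|\hat\phi/\hat N-\phi/N\|^2\le\eta_M
$$

for some positive sequence $\eta_M\to0$. The same argument with $N$ fixed gives $\mathcal R_1(M)\to0$.

Declare a kernel present when the corresponding component of $\hat\phi/\hat N$ has norm greater than $\eta_M^{1/4}$. This rule is consistent by Markov's inequality. If $\phi\ne0$, Theorem 3.1 and compactness put the true law at positive Hellinger distance from all models with a different number of agents. Hence $\mathbb P(\hat N=N)\to1$. ∎

**Proof of Corollary 3.6.** Put $h=M^{-1/(2\nu+1)}$ and $\epsilon=h^s$. Convolve each true kernel at scale $h$ with a fixed smooth, even, compactly supported kernel of order greater than $s$. If $c_s$ is small enough, the result $\phi_h$ is supported in $(-R',R')$ for large $M$ and satisfies

$$
\|\phi_h-\phi_0\|_\infty\le C\epsilon,\qquad\|\phi_h\|_{C^s}\le L/2,\qquad\|\phi_h\|_{H^{\nu+1/2}}^2\le Ch^{2s-2\nu-1}=CM\epsilon^2 .
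$$

On $[-R,R]$, the Matérn process has reproducing kernel Hilbert space $H^{\nu+1/2}$ and paths in $C^{s'}$ for every $s'<\nu$. It also satisfies $-\log\mathbb P(\|\omega\|_\infty\le\epsilon)\le C\epsilon^{-1/\nu}$; see [21].

The Gaussian correlation inequality [22] states that symmetric convex events are positively correlated. Thus adding the condition $\|\omega\|_{C^s}\le c$ costs only a constant factor. Shifting by $\phi_h$ and using the Cameron–Martin formula, we find that the prior gives mass at least $e^{-CM\epsilon^2}$ to $\{\theta\in\Theta:\|\theta-\theta_0\|\le C\epsilon\}$.

On this set, data processing and Girsanov's formula give

$$
\mathrm{KL}\big(P_{\theta_0}^{(2)}\,\|\,P_\theta^{(2)}\big)\le\mathrm{KL}(\pi_{\theta_0}\|\pi_\theta)+C\epsilon^2 .
$$

We use the elementary inequality

$$
p\log(p/q)-p+q\le C\big(1+\log_+(p/q)\big)(\sqrt p-\sqrt q)^2 .
$$

By (B.2), the logarithmic factor for the two stationary densities is at most $C(1+|Y|^3)$. Split the integral at $|Y|=C\sqrt{\log M}$. The Hellinger bound of Appendix C.1 inside this ball, and the Gaussian bound outside it, give $\mathrm{KL}(\pi_{\theta_0}\|\pi_\theta)\le C\epsilon^2(\log M)^{3/2}$.

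The contraction result now applies with $\epsilon_M=C\epsilon(\log M)^{3/4}$ and $K_M=(\log M)^{1/8}$. Theorem 3.3 converts Hellinger contraction into the stated contraction in $\|\cdot\|$. ∎
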